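# Nested Decision Trees Square the Dimension of Contextual Lipschitz Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The TreeUCB framework of Wang, Ye, Geng and Rudin turns a decision tree learner into a Lipschitz bandit algorithm, provided that the partitions are nested. We determine what this requirement costs when the contexts have many features but small covering dimension $d$. With $K\le T^{d/(d+2)}$ cells, nested partitions of unrestricted shape achieve regret $\widetilde O(TK^{-1/d})$, and so do axis-aligned trees that may be rebuilt. For nested axis-aligned trees, we prove that the best guarantee independent of the number of features is $\Theta(TK^{-1/(d^2+d)})$. The lower bound holds for every splitting rule and every index that is constant on leaves, and its exponent survives polylogarithmically many trees or restarts. When the tree is grown from the contexts and each leaf learns from its own data, the optimal regret is $\widetilde\Theta(T^{1-1/(d^2+d+2)})$. TreeUCB with a simple randomized splitting rule attains it.

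## 1 Introduction

In a contextual Lipschitz bandit problem, an agent repeatedly sees a context and chooses an arm, and similar contexts have similar expected rewards. A context may have a very large number $D$ of features while the contexts that actually occur form a set of small dimension $d$. A practical algorithm should pay for $d$ and not for $D$.

Wang, Ye, Geng and Rudin [16] propose to learn the partition of the space with a decision tree, so that it concentrates on the relevant regions. Their analysis of TreeUCB and Contextual TreeUCB rests on *point scattering inequalities*, which require nested partitions: a split, once made, is never removed. They also cap the number of leaves at $o(t^\gamma)$ for some $\gamma<1$. They regard these conditions as mild, suggest incremental tree learning to meet the first, and state an $o(T)$ regret guarantee.

We ask how far that guarantee can be sharpened. The natural target is $T^{1-1/(d+2)}$, the minimax rate for two arms and contexts of covering dimension $d$. Nestedness alone does not prevent this rate, and neither do axis-aligned splits. Together they replace $d$ by
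$$d_*:=d^2+d .$$
For example, take $d=2$ and $\sqrt T$ leaves. A tree that may be rebuilt has regret $\widetilde O(T^{3/4})$, while the best nested tree has regret $\Theta(T^{11/12})$.

The cause is geometric. To tell two groups of contexts apart, a tree must put a threshold between them. A later $d$-dimensional group can land on that threshold and be sliced by it. After $q$ such steps, a new group arrives already broken into about $q^d$ pieces, and each further distinction must be made separately in every piece. Covering dimension $d$ allows $q\approx\varepsilon^{-d}$ groups at scale $\varepsilon$. The tree therefore needs about $q^{d+1}\approx\varepsilon^{-d_*}$ leaves.

**Relation to prior work:** Partitions built from metric balls adapt to the dimension of a stream. This was shown by Hazan and Megiddo [8] for online learning, by Slivkins [14] for bandits, and by Kpotufe and Orabona [11] for regression. For the rate $T^{1-1/(d+2)}$ and its optimality, see [13, 14].

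For axis-aligned trees, the closest negative result is due to Dasgupta and Freund [5]; see also [15]. They give a set of doubling dimension $O(\log D)$ on which $k$-d trees need $D$ levels to halve the diameter of the data. That result concerns depth. For the number of leaves there is no comparable offline obstruction in the sup norm, by an argument of Indyk [10] that we recall in Section 2.3.

Incremental trees [6] are known in practice to benefit from replacing subtrees under drift [9]. Lower bounds are known for incremental clustering [1, 4] and for the cost of updating dynamic trees [2]. We know of no earlier result showing that nestedness changes the effective dimension of a tree. Our upper bound uses random thresholds and counts the leaves that a cluster reaches, as is done offline in explainable clustering [7, 12].

We make three contributions. **1)** We prove a lower bound for all nested tree learners (Theorem 1). **2)** We match it up to a constant factor when $D$ is large, and show that rebuilding avoids it (Theorem 2). **3)** We find the optimal exponent for Contextual TreeUCB with a tree grown from the contexts (Theorem 3).

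## 2 Main results

### 2.1 The lower bound for nested trees

The context space is $\mathcal Z=[0,1]^D$ with the sup norm, and $z[k]$ is the $k$-th coordinate of $z$. The arms are $\pm1$. An *instance* consists of contexts $z_1,\dots,z_T$, fixed in advance, and reward distributions on $[0,1]$ whose means $f(z,a)$ are $1$-Lipschitz in $z$. In round $t$ the learner sees $z_t$, plays $a_t$, and receives a fresh reward with mean $f(z_t,a_t)$. Its regret is
$$R_T=\sum_{t=1}^T\Big(\max_a f(z_t,a)-f(z_t,a_t)\Big).$$

Fix an integer $d\ge1$. Let $\mathcal N(r)$ be the least number of sets of diameter at most $r$ that cover $\{z_1,\dots,z_T\}$. All instances are required to satisfy
$$\mathcal N(r)\le(2/r)^d\qquad\text{for all }0<r\le1. \tag{1}$$
Learners know $d$, $D$ and $T$. Implicit constants depend only on $d$, and $\widetilde O$ also hides logarithmic factors.

A *split* replaces a cell $P$ by $P\cap\{z[k]\le\theta\}$ and $P\cap\{z[k]>\theta\}$. A *tree* is obtained from $\{\mathcal Z\}$ by finitely many splits. Its cells are boxes, called *leaves*.

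**Definition 1 (Tree learner).** After round $t$, a learner with $B$ trees holds trees $\mathcal P_t^1,\dots,\mathcal P_t^B$, where $\mathcal P_0^b=\{\mathcal Z\}$. It also holds a table assigning an arm to each $B$-tuple of leaves. The trees and the table are arbitrary measurable functions of the observations so far and a private random seed. In round $t+1$ it plays the arm assigned to the leaves containing $z_{t+1}$. The learner

- is *nested* if each $\mathcal P_t^b$ arises from $\mathcal P_{t-1}^b$ by zero or more splits;
- has *size* $K$ if $\mathbb E\max_t\sum_b|\mathcal P_t^b|\le K$ on every instance;
- is *data-driven* if it never splits a coordinate that has been constant on all contexts so far.

Any sequence of tree partitions that is nested in the sense of [16] is nested in this sense: restrict the new tree to each old leaf and drop the vacuous splits. Contextual TreeUCB with a decision tree on $\mathcal Z\times\{\pm1\}$ is a nested learner with $B=2$, since its tree induces one tree per arm. This holds for every nested fitting rule and every index that is constant on leaves. Restarts are covered by counting the discarded trees among the $B$ trees. Rules that place thresholds between observed values, as CART does, are data-driven.

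**Theorem 1.** *There is $c=c(d)>0$ with the following property. Let $2\le K\le T/32$ and*
$$\kappa=\min\left\{\Big(\frac KB\Big)^{\frac1{d+1}},\ \Big(\frac{D}{B^2\log K}\Big)^{\frac1{d+2}}\right\}.$$
*If $\kappa\ge1/c$, then every nested learner with $B$ trees and size $K$ has, on some instance,*
$$\mathbb E R_T\ge c\,\kappa\,K^{-1/d}\,T.$$
*For data-driven learners the same holds with $\kappa=(K/B)^{1/(d+1)}$, provided that $D\ge B\kappa/c$.*

The factor $\kappa$ is the price of nestedness. It grows polynomially with the number of features until it saturates. For constant $B$, the saturated bound is
$$\mathbb E R_T=\Omega\big(TK^{-1/d_*}\big).$$
This needs $D\ge K^{(d+2)/(d+1)}\log K$ in general, and only $D$ of order $K^{1/(d+1)}$ for data-driven learners. In particular, Contextual TreeUCB with a decision tree of at most $T^\gamma$ leaves has worst-case regret $\Omega(T^{1-\gamma/d_*})$. For $d\ge2$, this is polynomially worse than $T^{1-1/(d+2)}$ for every $\gamma\in(0,1)$.

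To prove Theorem 1 we construct a random instance. Claim 1 shows that it is admissible, Claim 2 that the learner cannot prepare for it, and Lemma 1 that the learner's own splits scatter the later contexts.

**The construction.** Let $n,G\ge1$ be integers, and set
$$q=64d^2Bn,\qquad m=Gq,\qquad \varepsilon=\tfrac18m^{-1/d},\qquad \tau=\lfloor T/m\rfloor .$$
We will ensure that
$$m\le T,\qquad 2q\le D,\qquad G\le2^{D-1}. \tag{2}$$
Time is divided into $G$ *blocks*, each consisting of $q$ *stages* of $\tau$ rounds. These cover $m\tau\ge T/2$ rounds, and any remaining rounds repeat the last context.

Let $W=[0,7\varepsilon]^D$ and $V=\{0,\frac1n,\dots,\frac{n-1}n\}^d$. Each block receives a corner $o$ of $W$, drawn uniformly without replacement. Independently for each block, draw a uniform sequence of distinct coordinates $k_1,\dots,k_q$ and, for each $j\le q$, independent uniform variables
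$$\ell_j\in\{1,\dots,d\},\qquad u_j\in\{0,\tfrac1n,\dots,\tfrac{2n-1}n\},\qquad \zeta_j\in\{\pm1\}.$$
Let $w_j$ be the vector of length $\varepsilon$ along coordinate $k_j$ that points from $o$ into $W$. For $v\in V$ define
$$x_j(v)=o+\sum_{i\le j}(u_i+v[\ell_i])\,w_i,\qquad z_j^-(v)=x_{j-1}(v)+w_j,\qquad z_j^+(v)=x_{j-1}(v)+2w_j .$$
All coefficients of the $w_i$ lie in $[0,3]$.

Each round $t$ of stage $j$ draws $(v_t,\sigma_t)$ independently and uniformly from $V\times\{\pm1\}$, and presents the context $z_j^{\sigma_t}(v_t)$. Arm $a$ gives a Bernoulli reward with mean $(1+a\sigma_t\zeta_j\varepsilon)/2$, so a wrong arm costs $\varepsilon$. Note that $(u_j,\ell_j)$ affects no observation before stage $j+1$.

**Claim 1.** *Every realization of the construction is an instance satisfying (1).*

*Proof.* Call the $2m$ sets $z_j^\sigma(V)$ *patches*. Distinct patches are at least $\varepsilon$ apart. For the two patches of stage $j$, this is witnessed by coordinate $k_j$. For stages $j<j'$ of one block, it is witnessed by $k_{j'}$. For different blocks, it is witnessed by any coordinate where their corners differ.

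Hence the function $g$ equal to $\sigma\zeta_j\varepsilon/2$ on $z_j^\sigma(V)$ is $1$-Lipschitz. Extend it to a $1$-Lipschitz function on $\mathcal Z$, clip it to $[-\varepsilon/2,\varepsilon/2]$, and put $f(z,a)=\frac12+ag(z)$.

For $r\ge7\varepsilon$ we have $\mathcal N(r)=1$. Each map $v\mapsto z_j^\sigma(v)$ is $\varepsilon$-Lipschitz, so for $r<7\varepsilon$,
$$\mathcal N(r)\le2m\lceil\varepsilon/r\rceil^d\le2m(8\varepsilon/r)^d=2r^{-d}.\qquad\square$$

Fix a nested learner and a block. Let $\mathcal Q_j^b$ be tree $b$ just before the first round of stage $j$, and let $\mathcal Q_{q+1}^b$ be that tree at the end of the block. Let $S$ be the number of splits made in all trees during the block.

Call a split *active* if its threshold lies in $[0,7\varepsilon)$. Any other split sends all of $W$ to one side. Let $U_j$ be the set of coordinates used, for some $b$, by either

- an active split on the path to the leaf of $\mathcal Q_1^b$ containing $o$, or
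- a split made between $\mathcal Q_1^b$ and $\mathcal Q_j^b$.

Let $F_j$ be the event that $k_i\notin U_i$ for all $i\le j$. On $F_j$, for all $b$, $v$ and $\alpha\in[0,3]$,
$$x_{j-1}(v)\ \text{ and }\ x_{j-1}(v)+\alpha w_j\ \text{ lie in the same leaf of }\mathcal Q_j^b. \tag{3}$$
Indeed, both points lie in $W$ and agree with $o$ on $U_1$, so they share a leaf of $\mathcal Q_1^b$. They differ only in coordinate $k_j$, which no later split of $\mathcal Q_j^b$ uses.

**Claim 2.** *If the learner has size $K$ and $\lambda=\lceil\log_2(32K)\rceil$, then*
$$\mathbb P(F_q^c)\le\frac1{16}+\frac{2q}D\,(B\lambda+\mathbb ES).$$
*If $G=1$ and the learner is data-driven, then $F_q$ always holds.*

*Proof.* A leaf whose path has active splits on at least $\lambda$ distinct coordinates contains at most $2^{D-\lambda}$ corners of $W$. Given the seed and the earlier blocks, $o$ is uniform on at least $2^{D-1}$ corners. So $o$ lies in such a leaf of some $\mathcal Q_1^b$ with probability at most $2^{1-\lambda}K\le1/16$.

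Otherwise $|U_j|\le B\lambda+S$ for all $j$. The set $U_j$ is determined by the seed, $o$, $k_1,\dots,k_{j-1}$ and the history before stage $j$. Given these, $k_j$ is uniform on at least $D/2$ coordinates. A union bound over $j$ proves the inequality.

If $G=1$, coordinate $k_j$ is constant before stage $j$, so a data-driven learner has not split it. $\square$

Say that $(j,v)$ is *cut* by tree $b$ if $z_j^-(v)$ and $z_j^+(v)$ lie in different leaves of $\mathcal Q_{j+1}^b$. Say that it is *alone* in tree $b$ if no $v'\ne v$ has $x_{j-1}(v')$ in the same leaf of $\mathcal Q_j^b$ as $x_{j-1}(v)$.

**Lemma 1 (Forced scattering).** *For each block and each tree,*
$$\sum_{j\le q}\sum_{v\in V}\mathbb P\big(F_j,\ (j,v)\text{ is cut and not alone}\big)\le4d^2n^{d+1}=\frac{qn^d}{16B}, \tag{4}$$
$$\sum_{j\le q}\sum_{v\in V}\mathbf 1\big\{F_j,\ (j,v)\text{ is cut and alone}\big\}\le\#\{\text{splits of this tree during the block}\}. \tag{5}$$

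In words, only a small fraction of the pairs can be cut by shared splits. Every other cut needs a split of its own.

#### Proof of (4)

We drop the superscript $b$. Call $v,v'\in V$ *neighbors* if they differ in exactly one coordinate, and there by $1/n$.

Each coordinate of $x_{j-1}(v)$ is constant or is a monotone function of a single coordinate of $v$. The set of $v$ that $x_{j-1}$ maps into a given box is therefore a product of grid intervals. Consequently, if $(j,v)$ is not alone, then this is witnessed by a neighbor of $v$.

Fix neighbors $v,v'$ that differ in coordinate $\ell$, and let $\beta=\min(v[\ell],v'[\ell])$. Set $F_{q+1}=F_q$, and for $1\le j\le q+1$ let
$$A_j=F_j\cap\{x_{j-1}(v)\text{ and }x_{j-1}(v')\text{ share a leaf of }\mathcal Q_j\}.$$
On $A_{j+1}$, the points $x_j(v)$ and $x_j(v')$ share a leaf of $\mathcal Q_{j+1}$. By nestedness they share a leaf of $\mathcal Q_j$. By (3), so do $x_{j-1}(v)$ and $x_{j-1}(v')$. Thus $A_{j+1}\subseteq A_j$.

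Now condition on the seed, $o$, $(k_i)_{i\le j}$, $(u_i,\ell_i)_{i<j}$, and the history through stage $j$. This determines $\mathcal Q_{j+1}$, the event $A_j$, and whether $(j,v)$ is cut. The pair $(u_j,\ell_j)$ is still uniform.

Suppose that $(j,v)$ is cut. Then for some $\alpha\in\{1,1+\frac1n,\dots,2-\frac1n\}$, the two points
$$x_{j-1}(v)+\alpha w_j,\qquad x_{j-1}(v)+(\alpha+\tfrac1n)w_j \tag{6}$$
lie in different leaves of $\mathcal Q_{j+1}$. With probability $1/(2dn)$ we have $\ell_j=\ell$ and $u_j=\alpha-\beta$. In that case, the coefficients of $w_j$ in $x_j(v)$ and $x_j(v')$ are $\alpha$ and $\alpha+\frac1n$, in some order. A box is a product set, so a box containing $x_j(v)$ and $x_j(v')$ would contain both points of (6). Hence $A_{j+1}$ fails.

We have shown that
$$\mathbb P(A_j)-\mathbb P(A_{j+1})\ge\frac1{2dn}\,\mathbb P\big(A_j,\ (j,v)\text{ is cut}\big).$$
The left side telescopes, so $\sum_j\mathbb P(A_j,\ (j,v)\text{ is cut})\le2dn$. Summing over the at most $2dn^d$ ordered pairs of neighbors gives (4). $\square$

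#### Proof of (5)

Suppose that $F_j$ holds and $(j,v)$ is cut. By (3), the leaf of $\mathcal Q_j$ containing $x_{j-1}(v)$ contains both $z_j^-(v)$ and $z_j^+(v)$. This leaf is therefore split between $\mathcal Q_j$ and $\mathcal Q_{j+1}$. For fixed $j$, different pairs that are alone give different leaves. $\square$

#### Proof of Theorem 1

Take $n=\lfloor c_1\kappa\rfloor$, where $c_1=c_1(d)$ is small enough that
$$qn^d\le16K,\qquad 32qB\lambda\le D,\qquad 2q^2n^d\le D. \tag{7}$$
This is possible by the definition of $\kappa$, since $q=64d^2Bn$ and $\lambda=O(\log K)$. If $c\le c_1$, then $n\ge1$ and $n\ge c_1\kappa/2$.

Let $G=\lceil16K/(qn^d)\rceil$, which is at most $32K/(qn^d)$. Then $m\le32K/n^d\le T$ and $G\le2^\lambda\le2^{D-1}$, so (2) holds.

Choose a block, a stage $j$ and $v\in V$ uniformly. The expected number of splits over all blocks is at most $K$. By Claim 2 and Lemma 1, the probability that some tree cuts $(j,v)$ is at most
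$$\left[\frac1{16}+\frac{2qB\lambda}D+\frac{2qK}{DG}\right]+\frac1{16}+\frac K{Gqn^d}\le\frac5{16}. \tag{8}$$
Here we used (7) and $K/G\le qn^d/16$.

Consider a round $t$ of stage $j$. Let $E_t$ be the event that none of the trees $\mathcal P_{t-1}^b$ separates $z_j^-(v_t)$ from $z_j^+(v_t)$. On $E_t$, the table prescribes the same arm for both. The sign $\sigma_t$ is independent of $E_t$, of that arm, and of $\zeta_j$. Hence
$$\mathbb P(a_t\text{ is wrong})\ge\tfrac12\mathbb P(E_t)\ge\frac1{2n^d}\sum_{v\in V}\mathbb P\big(\text{no tree cuts }(j,v)\big). \tag{9}$$
The second inequality holds because $v_t$ is independent of the current trees and the patches, and $\mathcal Q_{j+1}^b$ refines $\mathcal P_{t-1}^b$. By (8) and (9),
$$\mathbb ER_T\ge\frac\varepsilon2\cdot\frac{11}{16}\cdot\frac T2\ge\frac{\varepsilon T}8,\qquad\text{where}\quad\varepsilon\ge\frac n8(32K)^{-1/d}.$$
The instance was drawn independently of the learner, so some realization attains this bound.

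For a data-driven learner, take $G=1$ and $n=\lceil\kappa\rceil$. Then $q\le128d^2B\kappa=128d^2K\kappa^{-d}$, so (2) holds when $c$ is small. By Claim 2, the bracket in (8) can be omitted, and $K/(qn^d)\le1/64$. Again $\mathbb ER_T\ge\varepsilon T/8$, now with $\varepsilon=q^{-1/d}/8=\Omega(\kappa K^{-1/d})$. $\square$

### 2.2 A matching splitting rule

**Theorem 2.** *The following hold for every $D$.*

*(i) If $2\le K\le T^{d_*/(d_*+1)}$, some data-driven nested learner with one tree and size $K$ has $\mathbb ER_T=O(TK^{-1/d_*})$ on every instance.*

*(ii) If $2\le K\le T^{d/(d+2)}$, some learner with one tree and size $K$, not required to be nested, has $\mathbb ER_T=O(TK^{-1/d}\log^2K)$ on every instance.*

Suppose that $K$ is in the range of (i) and exceeds a constant depending on $d$, and that $D\ge K^{(d+2)/(d+1)}\log K$. Theorems 1 and 2 then show that the minimax regret of nested learners with one tree and size $K$ is
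$$\Theta\big(TK^{-1/(d^2+d)}\big).$$

We prove (i) here and (ii) in Section 2.3. As in [5, 15], the splitting rule controls the diameter of the data in a leaf, rather than that of the leaf itself.

> **Algorithm 1: Middle-third splitting, with parameter $\varepsilon\in(0,1]$.**
>
> After round $t$, while some leaf contains two of $z_1,\dots,z_t$ at distance greater than $\varepsilon$:
> 1. Take the first such pair $z,z'$ in a fixed order, and the first $k$ with $|z[k]-z'[k]|>\varepsilon$.
> 2. Draw $\theta$ uniformly from the middle third of the interval between $z[k]$ and $z'[k]$.
> 3. Split that leaf on coordinate $k$ at $\theta$.

Each split leaves a context on both sides, so the loop terminates and $|\mathcal P_t|\le t$ for $t\ge1$. After the loop, every leaf contains a context, and the contexts in each leaf have diameter at most $\varepsilon$.

Call round $t\ge2$ *quiet* if it triggers no split. In a quiet round, $z_t$ is within $\varepsilon$ of all earlier contexts in its leaf of $\mathcal P_{t-1}$. At most $|\mathcal P_T|$ rounds are not quiet.

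**Lemma 2.** *Under (1), Algorithm 1 satisfies $\mathbb E|\mathcal P_T|\le e\,(6/\varepsilon)^{d_*}$.*

*Proof.* We first bound the depth. Follow a path from the root. At each split, one member of the triggering pair leaves the path. It is at distance greater than $\varepsilon/3$ from the child on the path, and that child contains all points that leave later. The departing points are thus pairwise more than $\varepsilon/3$ apart. So the depth is at most $\mathcal N(\varepsilon/3)\le h:=(6/\varepsilon)^d$.

Let $\rho=\varepsilon/(3h)$. Fix a cover of the contexts by at most $(2/\rho)^d=(6/\varepsilon)^{d_*}$ sets of diameter at most $\rho$. For a set $X$ in the cover, define
$$\Phi=\sum_{\text{leaves }P\text{ meeting }X}(1+1/h)^{-\operatorname{depth}(P)}.$$
When such a leaf is split, both children meet $X$ only if $\theta$ falls in a fixed interval of length at most $\rho$. Given the past, this has probability at most $3\rho/\varepsilon=1/h$. Hence $\Phi$ is a supermartingale over the at most $T$ splits, starting at $1$.

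Every term of $\Phi$ is at least $1/e$, so $X$ meets at most $e$ final leaves in expectation. Every leaf contains a context and therefore meets some set of the cover. $\square$

It remains to label the leaves. Call $z_t$ a *center* if it is more than $\varepsilon$ from all earlier centers. By (1), there are at most $M:=(2/\varepsilon)^d$ centers. The next claim is the usual reduction to one bandit per center [8, 14].

**Claim 3.** *Suppose that each $\mathcal P_t$, $t\ge1$, comes with an assignment of an existing center to each leaf, and that the trees and assignments depend only on the contexts and a seed. Call round $t\ge2$ good if $z_t$ is within $r$ of the center assigned to its leaf in $\mathcal P_{t-1}$. Then some learner using these trees has*
$$\mathbb ER_T\le\mathbb E\,\#\{\text{rounds that are not good}\}+2rT+3\sqrt{MT}.$$

*Proof.* Run one copy of anytime Exp3 per center. With two arms and rewards in $[0,1]$, its expected regret against any fixed arm after $s$ rounds is at most $2\sqrt{2s\log2}\le3\sqrt s$ [3, Theorem 3.1].

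Before each round, label each leaf by a fresh draw from its center's copy. Update the copy that was used only if the round is good. Given the seed of the trees, each copy faces a fixed subsequence of rounds. On these rounds, the arm that is best at the center loses at most $2r$ per round. Sum over the centers and apply Cauchy–Schwarz. $\square$

#### Proof of Theorem 2(i)

Let $\varepsilon=6(e/K)^{1/d_*}$. If $\varepsilon>1$, then $K=O(1)$ and a single leaf suffices. Otherwise run Algorithm 1, which has size $K$ by Lemma 2.

Assign to each leaf a center within $\varepsilon$ of its earliest context. Quiet rounds are then good with $r=2\varepsilon$, so Claim 3 gives
$$\mathbb ER_T\le K+4\varepsilon T+3\sqrt{(2/\varepsilon)^dT}.$$
The assumption on $K$ gives $K\le TK^{-1/d_*}$. It also gives $\varepsilon^{-(d+2)}\le\varepsilon^{-(d_*+1)}\le T$, so the last term is $O(\varepsilon T)$. $\square$

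**Remark 1.** A polynomial loss requires polynomially many features. Take a uniformly shifted grid of side $\varepsilon$, and split along a grid hyperplane whenever it separates two contexts in a leaf. A set of diameter $\varepsilon/D$ meets at most $(1+1/D)^D\le e$ grid cells in expectation. This nested tree therefore has size at most $e(2D/\varepsilon)^d$, and loses at most a factor $O(D)$ in resolution. We do not claim that the power $D^{1/(d+2)}$ in Theorem 1 is sharp before saturation.

### 2.3 Rebuilding removes the loss

The next lemma is a version of the region-growing construction of Indyk [10]. We include a proof for completeness.

**Lemma 3.** *Let $M\ge2$, and let $C\subseteq\mathcal Z$ be a nonempty set of at most $M$ points. There is a tree with at most $2M$ leaves, each assigned a point of $C$, such that every $z$ within $\varepsilon$ of $C$ is within $O(\varepsilon\log^2M)$ of the point assigned to its leaf.*

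*Proof.* Let $\delta=1/\log_2M$ and $\eta=(3/2)^\delta-1\le1/2$. Each node carries a nonempty set $C'\subseteq C$ that includes every point of $C$ within $\varepsilon$ of some point of the node. The root carries $C$.

Divide each axis into slabs $(2\varepsilon i,2\varepsilon(i+1)]$. For a slab, let $n_-,n_0,n_+$ count the points of $C'$ below it, in it, and above it. If some slab has $n_-,n_+\ge1$ and $n_0\le\eta\min(n_-,n_+)$, split at its midpoint. Pass the points in the slab to both children, and every other point to the child on its side. If there is no such slab, make the node a leaf and assign it any point of $C'$.

At a leaf, consider the slabs strictly between the first and last occupied slabs of one axis. Moving upward across a slab with $n_-\le n_+$ multiplies $n_-$ by more than $1+\eta$. The symmetric statement holds for the other slabs. There are therefore at most $2\log M/\log(1+\eta)=O(\log^2M)$ such slabs, and $C'$ has diameter $O(\varepsilon\log^2M)$.

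Finally, we show by induction that a node carrying $s$ points has at most $s^{1+\delta}$ leaves below it. At a split with $n_-\le n_+$, we have $n_-+n_0\le(1+\eta)n_-$ and $n_-+n_0\le2s/3$. Thus
$$(n_-+n_0)^{1+\delta}+(n_++n_0)^{1+\delta}\le n_-s^\delta+(s-n_-)s^\delta=s^{1+\delta}.$$
The case $n_->n_+$ is symmetric, and $M^{1+\delta}=2M$. $\square$

#### Proof of Theorem 2(ii)

Choose $\varepsilon$ so that $M=(2/\varepsilon)^d=K/2$. As before, we may assume $\varepsilon\le1$. Whenever a new center appears, rebuild the tree by applying Lemma 3 to the centers. Every round that creates no center is good with $r=O(\varepsilon\log^2K)$. Claim 3 gives
$$\mathbb ER_T=O\big(K+TK^{-1/d}\log^2K+\sqrt{KT}\big),$$
and the middle term dominates when $K\le T^{d/(d+2)}$. $\square$

### 2.4 The optimal exponent for Contextual TreeUCB

The learners of Theorem 2 pool data across leaves, which TreeUCB does not do. Without pooling, scattering has a statistical cost even when $T$ leaves are allowed.

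**Definition 2.** A nested learner with one tree is *local* if two conditions hold. The tree depends only on the contexts and the seed. The arm assigned to a leaf $P$ depends only on the seed, the past contexts, and the arms and rewards of past rounds whose contexts lie in $P$.

Contextual TreeUCB on the cells $P\times\{a\}$ of such a tree is local. It remains local if its index is replaced by any other statistic of the data in the cell, including a randomized one.

**Theorem 3.** *Let $T$ exceed a constant depending on $d$.*

*(i) For every $D$, Contextual TreeUCB with the tree of Algorithm 1 and $\varepsilon=(\log T/T)^{1/(d_*+2)}$ satisfies, on every instance,*
$$\mathbb ER_T=O\big(T^{1-1/(d_*+2)}(\log T)^{1/(d_*+2)}\big).$$

*(ii) If $D\ge T^2$, every local learner of size $T$ has $\mathbb ER_T=\Omega(T^{1-1/(d_*+2)})$ on some instance. For data-driven local learners, $D\ge T^{1/3}$ suffices and no size bound is needed.*

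#### Proof of Theorem 3(i)

Let $N_t^0(a)$ count the earlier plays of $a$ at contexts in the current leaf of $z_t$, and put $N_t(a)=\max(1,N_t^0(a))$. Let $\hat\mu_t(a)$ be their average reward, or $1$ if there are none. We set the confidence constant of [16] to $1$. The diameter term of its index is the same for both arms, so the algorithm maximizes
$$\hat\mu_t(a)+\sqrt{4\log t/N_t(a)}.$$

Condition on the seed of Algorithm 1, which makes all the partitions deterministic. Fix a quiet round $t$. The earlier rounds in the leaf of $z_t$ form a fixed set, and their contexts are within $\varepsilon$ of $z_t$. Apply the Azuma–Hoeffding inequality to the first $i$ plays of each arm in this set, and take a union bound over $i\le t$. With probability at least $1-4t^{-7}$,
$$|\hat\mu_t(a)-f(z_t,a)|\le\varepsilon+\sqrt{4\log t/N_t(a)}\quad\text{for both arms}.$$
For an unplayed arm this inequality is trivial. On this event, round $t$ has regret at most $2\varepsilon+4\sqrt{\log t/N_t(a_t)}$.

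We now use the point scattering inequality of [16, Lemma 1] with exponent $1/2$. For nested partitions ending with $K'$ cells, it states that
$$\sum_{t\le T}\big(1+N_t^0(a_t)\big)^{-1/2}\le2\sqrt{K'T}.$$
Here $K'=2|\mathcal P_T|$ and $N_t\ge(1+N_t^0)/2$. Adding the rounds that are not quiet and using Jensen's inequality,
$$\mathbb ER_T\le O(1)+\mathbb E|\mathcal P_T|+2\varepsilon T+16\sqrt{T\log T\cdot\mathbb E|\mathcal P_T|}.$$
By Lemma 2, $\mathbb E|\mathcal P_T|=O(\varepsilon^2T/\log T)$, so the right side is $O(\varepsilon T)$. $\square$

#### Proof of Theorem 3(ii)

Use the construction of Section 2.1 with $B=G=1$ and $n=\lceil T^{d/(d_*+2)}\rceil$. Since $d/(d_*+2)\le1/4$, we have $q=O(T^{1/4})$. For large $T$, condition (2) holds and Claim 2 gives $\mathbb P(F_q^c)\le1/8$, in both cases of the theorem. Moreover,
$$\varepsilon=\Omega\big(T^{-1/(d_*+2)}\big),\qquad \frac{\tau\varepsilon^2}{n^d}\le\frac{T}{64\,n^{d+1+2/d}}\le\frac1{64}. \tag{10}$$

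For a round $t$ of stage $j$, let $I_t$ be the event that $F_j$ holds and $(j,v_t)$ is alone. Let $E_t$ be as in (9). By (4), a uniform pair $(j,v)$ is either uncut, or alone with $F_j$ holding, with probability at least $1-\frac18-\frac1{16}$. So $\mathbb P(E_t)+\mathbb P(I_t)$ is at least $1/2$ on average over the $q\tau$ rounds.

We claim that
$$\mathbb P(a_t\text{ is wrong})\ge\tfrac14\mathbb P(I_t). \tag{11}$$
Condition on the seed, the history before stage $j$, the variables defining $z_j^\pm$, and all draws $(v_{t'},\sigma_{t'})$ of stage $j$. This determines $I_t$ and all trees used in the stage, while $\zeta_j$ remains uniform. Let $\nu$ be the number of earlier rounds $t'$ of this stage with $v_{t'}=v_t$.

Suppose that $I_t$ holds. By (3) and nestedness, the leaves used in those $\nu$ rounds and in round $t$ contain no stage-$j$ context generated by another $v$. By locality and induction, the arm in each of these rounds is a function of the rewards of the preceding ones.

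Each of the $\nu$ rewards is Bernoulli with mean $(1\pm\varepsilon)/2$, and changing $\zeta_j$ swaps the two values. By the chain rule, the Kullback–Leibler divergence between their joint laws under $\zeta_j=1$ and $\zeta_j=-1$ is
$$\nu\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le3\nu\varepsilon^2 .$$
By Pinsker's inequality, $a_t$ is wrong with conditional probability at least $\frac12\big(1-\sqrt{3\nu\varepsilon^2/2}\big)$. The other draws of stage $j$ are independent of $(I_t,v_t)$, so $\mathbb E[\nu\mid I_t]\le\tau/n^d$. Jensen's inequality and (10) now give (11).

Combining (9) and (11), $a_t$ is wrong with probability at least $(\mathbb P(E_t)+\mathbb P(I_t))/6$. Hence $\mathbb ER_T\ge\varepsilon q\tau/12\ge\varepsilon T/24$, and (10) completes the proof. $\square$

## 3 Conclusion

Nestedness makes the point scattering inequalities work, but for axis-aligned trees with many features it raises the effective dimension from $d$ to $d^2+d$. With a budget of $K\le T^{d_*/(d_*+1)}$ leaves, the best dimension-free regret is $\Theta(TK^{-1/d_*})$. For local learners it is $\widetilde\Theta(T^{1-1/(d_*+2)})$, and TreeUCB attains it. The loss disappears if the tree may be rebuilt or if cells are carved from metric balls.

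Our hard instances use the sup norm and contexts whose distribution drifts. Their context sets have covering dimension $d$, but their doubling constants grow with $T$. We leave open whether a polynomial loss persists for context sets of bounded doubling dimension, and the exact dependence on $D$ before saturation.
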